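\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\K}{\mathcal K}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\mathrm{id}}

\title{Exact Inclusion-Exclusion Eigenvalue Localization Sets for Matrices and Matrix Polynomials with Large Randomly Rotated Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inclusion-exclusion localization set serves a whole family of matrices, and for a single member it is normally only an upper estimate. In this paper, we construct an inclusion-exclusion set that is the limit of the spectrum of a typical member. Keep the diagonal blocks of a partitioned matrix, and multiply each off-diagonal block on both sides by unitary matrices. We first show that the eigenvalues of all matrices so obtained form exactly a block minimal Ger\v sgorin set, less one exclusion region for each nonidentity permutation of the blocks that preserves their sizes. Our main result concerns independent Haar distributed unitary factors. Suppose that a fixed number of bounded blocks grow in fixed proportions, that they converge in distribution and satisfy a no-outlier condition, and that the limiting block pattern is irreducible. Then the spectrum converges in probability, in the Hausdorff distance, to the set given by the same formula with squared normalized Frobenius norms in place of spectral norms. Thus every hole in the limiting spectrum is caused by diagonal dominance along a permutation. Eigenvalues at a fixed distance from the set have exponentially small probability. The result extends to matrix polynomials with monic diagonal blocks of dominating degree, and the annulus of the single ring theorem arises from two blocks.
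\end{abstract}

\noindent\textbf{Keywords:} Eigenvalue localization; inclusion-exclusion set; block diagonal dominance; Camion--Hoffman theorem; single ring theorem; matrix polynomials

\section{Introduction}

A localization set tells us, at little cost, where the eigenvalues of a matrix can lie. The Ger\v sgorin disks, their block versions \cite{FV,V70} and the CKV sets \cite{CKV} all rest on one fact: $z$ is not an eigenvalue of $A$ when the diagonal of $zI-A$ dominates the rest of that matrix.

Dominance of off-diagonal entries rules out eigenvalues as well. This observation underlies the exclusion regions of Schneider \cite{Sch} and Melman \cite{Mel}. Recently, Cvetkovi\'c, Michailidou and Prodanovi\'c \cite{CMP} attached exclusion regions to every splitting of the index set into two parts, and obtained sharper inclusion-exclusion sets for matrices and matrix polynomials.

It is natural to ask how close such sets can come to the spectrum. For sets that use only the diagonal entries and the moduli of the other entries, the theorems of Levinger and Varga \cite{LV} and of Camion and Hoffman \cite{CH} give the answer in the worst case: they describe all eigenvalues of all matrices with these data. However, each point of that set is an eigenvalue of a specially chosen matrix. The theorems do not say where the eigenvalues of an ordinary member of the family lie, or whether its spectrum has holes that no dominance condition detects.

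The aim of this paper is to answer both questions for partitioned matrices with large blocks. The family consists of all matrices with given diagonal blocks and given singular values of the off-diagonal blocks. For a block $B$, let $q(B)$ be its squared Frobenius norm divided by its number of rows. Remove a point $z$ from the plane if $B=zI-A$ satisfies
\begin{equation}\label{intro}
\frac{x_{\phi(i)}}{q\big(B_{i\phi(i)}^{-1}\big)}>\sum_{j\ne\phi(i)}q(B_{ij})\,x_j\qquad\text{for all } i,
\end{equation}
for some positive weights $x_j$ and some permutation $\phi$ for which the blocks $B_{i\phi(i)}$ are square and invertible. Call the remaining set $\K_F(A)$. We prove that, as the blocks grow, the eigenvalues of a random member of the family approach this set and fill all of it (Theorem \ref{main}). The number of blocks and their proportions are fixed, the pattern is irreducible, and the blocks are assumed to be bounded and to converge without outliers. In particular, the theorem applies to $A\otimes I_N$ for every block irreducible matrix $A$. With spectral norms in place of $q$, the same construction gives the exact union of the spectra over the family (Corollary \ref{worst}).

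The closest earlier results belong to random matrix theory. The single ring theorem \cite{GKZ}, with the convergence of the support \cite{GZ,BG}, treats one rotated block; the radii of the ring were found by Haagerup and Larsen \cite{HL}. The sum of one rotated block and a fixed matrix is treated in \cite{BZ,HZ}. Alt and Kr\"uger \cite{AK} describe the limiting spectrum for independent entries with a variance profile and a diagonal deformation. Spectral convergence for Gaussian matrix polynomials is studied in \cite{CKMYZ}, and transform formulas for block ensembles are derived in \cite{Bou}. To our knowledge, the limiting spectrum has not previously been identified for an arbitrary pattern of square and rectangular blocks with prescribed singular values. This identification, including all holes, is our main contribution.

The proof compares the characteristic polynomial with its mean square. Such a comparison was proposed for one block by Fyodorov and Khoruzhenko \cite{FK}, and second moments are used for independent entries in \cite{BCG,HS}. We obtain it from an inequality of Dedieu and Shub \cite{DS}. The mean square leads to a maximization over a transportation polytope. For scalar blocks this is the problem that defines the Bethe permanent, whose behaviour at vertices was analysed by Vontobel \cite{Von}. We show that the eigenvalues avoid a disk only if the maximum is attained at a permutation throughout that disk, and that this forces \eqref{intro}.

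Section 2 defines the sets and settles the worst case. The main theorem is proved in Section 3. Section 4 compares the new sets with known ones, and Section 5 explains how to plot them. Matrix polynomials are the subject of Section 6, and Section 7 gives conclusions.

\section{Preliminaries}

We consider complex matrices $B=[B_{ij}]$ of order $n=n_1+\dots+n_p$, with blocks $B_{ij}$ of size $n_i\times n_j$. Our notation is the following:
\begin{itemize}[itemsep=2pt]
\item[---] $\sigma(\cdot)$, $\rho(\cdot)$ and $\|\cdot\|$ for the spectrum, spectral radius and spectral norm;
\item[---] $q(B_{ij}):=\frac1{n_i}\tr B_{ij}B_{ij}^*$;
\item[---] $\Pi$ for the set of permutations $\phi$ of $\{1,\dots,p\}$ with $n_{\phi(i)}=n_i$ for all $i$;
\item[---] $B^\omega:=[U_{ij}B_{ij}V_{ij}]$, where $\omega=(U_{ij},V_{ij})$ is a family of $2p^2$ unitary matrices;
\item[---] $e_k(\cdot)$ and $h_k(\cdot)$ for the elementary and the complete symmetric functions of the eigenvalues of a matrix;
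\item[---] $(m)_k:=m(m-1)\cdots(m-k+1)$ and $m^{(k)}:=m(m+1)\cdots(m+k-1)$.
\end{itemize}
Probabilities and expectations refer to independent Haar distributed $U_{ij},V_{ij}$.

Let $\mathcal F(A)$ be the family of all $A^\omega$ with $U_{ii}=V_{ii}=I$. A \emph{random member} of $\mathcal F(A)$ has independent Haar factors off the diagonal. For any $\omega$,
\begin{equation}\label{gauge}
\diag(U_{ii}^*)\,(zI-A)^\omega\,\diag(V_{ii}^*)=zI-X,\qquad X\in\mathcal F(A),
\end{equation}
where $X$ does not depend on $z$. If $\omega$ is random, then $X$ is a random member. Hence we may always rotate the diagonal blocks of $zI-A$ too.

\subsection{Two block inclusion-exclusion sets}

Let $\phi\in\Pi$, and suppose that all $B_{i\phi(i)}$ are invertible. Define nonnegative $p\times p$ matrices with zero diagonal by
\[
M^\phi(B)_{ij}:=\|B_{i\phi(i)}^{-1}\|\,\|B_{i\phi(j)}\|,\qquad
M_F^\phi(B)_{ij}:=q\big(B_{i\phi(i)}^{-1}\big)\,q\big(B_{i\phi(j)}\big)\qquad(i\ne j).
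\]
The condition $\rho(M_F^\phi(B))<1$ is equivalent to \eqref{intro}. Renumbering the block columns reduces any $\phi\in\Pi$ to the identity. With the invertibility of the blocks understood, put
\[
\Psi^\phi(A):=\{z:\rho(M^\phi(zI-A))<1\},\qquad
\Psi_F^\phi(A):=\{z:\rho(M_F^\phi(zI-A))<1\},
\]
\begin{equation}\label{sets}
\K(A):=\C\setminus\bigcup_{\phi\in\Pi}\Psi^\phi(A),\qquad
\K_F(A):=\C\setminus\bigcup_{\phi\in\Pi}\Psi_F^\phi(A).
\end{equation}
The complement of $\Psi^{\id}(A)$ is a block minimal Ger\v sgorin set, and the other $\Psi^\phi(A)$ are exclusion regions. We call $\K_F(A)$ the \emph{Frobenius inclusion-exclusion set}.

\subsection{A characterization of the set $\K(A)$}

For blocks of order one, the next result is the Camion--Hoffman theorem. The winding numbers in the proof play the role of the order of a complementary component of an amoeba \cite{FPT}.

\begin{theorem}\label{blockCH}
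All matrices $B^\omega$ are nonsingular if and only if, for some $\phi\in\Pi$, the blocks $B_{i\phi(i)}$ are invertible and $\rho(M^\phi(B))<1$.
\end{theorem}

\begin{proof}
Given $\phi$, write $B^\omega=D+R$, where $D$ consists of the blocks in the positions $(i,\phi(i))$. If the condition holds, we may take $\phi=\id$. The norms of the blocks of $(D^{-1}R)^k$ are bounded by the entries of $M^{\id}(B)^k$. So $\rho(D^{-1}R)<1$, and $B^\omega$ is nonsingular.

Conversely, suppose that $\det B^\omega$ has no zero on the connected group of all $\omega$. Its winding number along a loop is invariant under homotopy, and additive under pointwise products of loops. Let $w_{ij}$ be the winding number along $U_{ij}=\diag(\zeta,1,\dots,1)$, $|\zeta|=1$, with the other factors fixed. The position of $\zeta$ is immaterial, since conjugate loops are homotopic. The determinant is affine in $\zeta$, so $w_{ij}\in\{0,1\}$. Define $w'_{ij}\in\{0,1\}$ in the same way from $V_{ij}$. Multiplying by $\zeta$ one block, one whole row, or one whole column, we find
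\[
n_iw_{ij}=n_jw'_{ij},\qquad \sum_jw_{ij}=1,\qquad \sum_iw'_{ij}=1 .
\]
Thus $[w_{ij}]=[w'_{ij}]$ is the matrix of some $\phi\in\Pi$, and again we may take $\phi=\id$.

For every $\omega$, the polynomial $\det(D+\zeta R)$ has winding number zero on the unit circle. It therefore has no zero with $|\zeta|\le1$, which means that $D$ is invertible and $\rho(D^{-1}R)<1$. Choose $\omega$ so that each block maps the first coordinate vector to $s_{ij}$ times the first coordinate vector, where $s_{ij}$ is the least singular value of $B_{ij}$ for $i=j$ and the greatest for $i\ne j$. Then $D^{-1}R$ acts as $M^{\id}(B)$ on an invariant subspace. Hence $\rho(M^{\id}(B))<1$.
\end{proof}

Together with \eqref{gauge}, this gives the worst case.

\begin{corollary}\label{worst}
For every partitioned matrix $A$, we have $\bigcup_{X\in\mathcal F(A)}\sigma(X)=\K(A)$.
\end{corollary}

\section{Frobenius inclusion-exclusion sets}

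Fix $p\ge2$ and positive integers $\alpha_1,\dots,\alpha_p$. Let $A^{(N)}$ be partitioned matrices with $n_i=\alpha_iN$. Their limit will be an element $a$ of a von Neumann algebra with a faithful normal finite trace $\tau$ and orthogonal projections $1_1+\dots+1_p=1$, where $\tau(1_i)=\alpha_i$. The blocks of $a$ are $a_{ij}=1_ia1_j$. The reader may keep in mind the case where $a$ is a matrix, $\tau=\tr$ and $A^{(N)}=a\otimes I_N$.

A block $b=1_ib1_j$ is \emph{square} if $\alpha_i=\alpha_j$, and \emph{invertible} if it is invertible from the range of $1_j$ to that of $1_i$. With $q(b):=\tau(bb^*)/\alpha_i$, formula \eqref{sets} defines $\K_F(a)$. Let $\nu_b$ be the spectral distribution of $b^*b$ with respect to $\tau$, restricted to $(0,\infty)$. Its total mass $r(b)\le\min(\alpha_i,\alpha_j)$ is the rank of $b$. For a square block with $r(b)=\alpha_i$, put
\[
\ell(b):=\int\log x\,d\nu_b(x),\qquad q_-(b):=\frac1{\alpha_i}\int x^{-1}\,d\nu_b(x).
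\]
For other square blocks put $\ell(b):=-\infty$ and $q_-(b):=\infty$. For a matrix, $\ell(b)=\log|\det b|^2$. For an invertible block, $q_-(b)=q(b^{-1})$.

Write $P^{(N)}(z)=zI-A^{(N)}$ and $b(z)=z1-a$. We make three assumptions.

\begin{enumerate}[label=(H\arabic*)]
\item \emph{Convergence.} The coefficients of $P^{(N)}$ are uniformly bounded in norm, and for all $i,j,z$ and $k\ge1$,
\[
\tfrac1N\tr\Big[\big(P^{(N)}_{ij}(z)^*P^{(N)}_{ij}(z)\big)^k\Big]\longrightarrow\tau\Big[\big(b_{ij}(z)^*b_{ij}(z)\big)^k\Big].
\]
\item \emph{Irreducibility.} The digraph with an arc $i\to j$ whenever $i\ne j$ and $b_{ij}\not\equiv0$ is strongly connected.
\item \emph{No outliers.} Let $b_{ij}$ be square. If, on an open disk, $\ell(b_{ij}(z))$ is harmonic and $q_-(b_{ij}(z))$ is finite almost everywhere, then $\limsup_N\|P_{ij}^{(N)}(z)^{-1}\|<\infty$ at every point of that disk.
\end{enumerate}

Condition (H3) concerns single deterministic blocks. A normal diagonal block satisfies it if its eigenvalues approach the support of their limiting distribution uniformly. A square off-diagonal block satisfies it if its inverses are bounded, or if $q_-(a_{ij})=\infty$. Some such condition is needed, because (H1) does not see one stray eigenvalue of $A_{11}^{(N)}$.

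\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}, and let $X_N$ be a random member of $\mathcal F(A^{(N)})$.
\begin{enumerate}[label=\rm(\roman*)]
\item For every $\varepsilon>0$, the probability that $X_N$ has an eigenvalue at distance at least $\varepsilon$ from $\K_F(a)$ is $O(e^{-cN})$, for some $c>0$.
\item The measures $\frac1N\sum_{\lambda\in\sigma(X_N)}\delta_\lambda$, with multiplicities counted, converge weakly in probability to a nonrandom measure $\mu$, and
\[
\supp\mu=\K_F(a).
\]
\item Fix a Jordan curve in $\Psi_F^\phi(a)$. With probability $1-O(e^{-cN})$, for some $c>0$, it encloses as many eigenvalues of $X_N$ as of $\bigoplus_{i:\,\phi(i)=i}A_{ii}^{(N)}$.
\end{enumerate}
In particular, $\sigma(X_N)\to\K_F(a)$ in probability, in the Hausdorff distance.
\end{theorem}

\begin{corollary}\label{tensor}
Let $A$ be any block irreducible partitioned matrix with $p\ge2$. As $N\to\infty$, the spectrum of a random member of $\mathcal F(A\otimes I_N)$ converges in probability, in the Hausdorff distance, to $\K_F(A)$.
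\end{corollary}

\begin{proof}
Take $a=A$. Conditions (H1) and (H2) are clear. Condition (H3) holds because $\log|\det b_{ij}(z)|$ is harmonic only where $b_{ij}(z)$ is invertible.
\end{proof}

The rest of this section is devoted to the proof of Theorem \ref{main}.

\subsection{The exclusion theorem}

Call a $p\times p$ table $K=[k_{ij}]$ of nonnegative integers \emph{balanced} if its $i$th row and its $i$th column have the same sum $k_i$, for every $i$. Put $|K|=\sum_i k_i$ and $c(K)=\prod_ik_i!/\prod_{i,j}k_{ij}!$. MacMahon's master theorem states that, for a $p\times p$ matrix $Q$,
\begin{equation}\label{MM}
h_k(Q)=\sum_{K\text{ balanced},\ |K|=k}c(K)\prod_{i,j}Q_{ij}^{k_{ij}} .
\end{equation}

\begin{lemma}\label{moments}
Let $\|B_{ij}\|\le\Lambda$ for all $i,j$. Put $Q=[q(B_{ij})]$ and $d=\min_i n_i$, and let $J$ be the $p\times p$ matrix of ones. Then
\begin{equation}\label{ekhk}
\E|e_k(B^\omega)|^2\le h_k(Q),\qquad
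\E|h_k(B^\omega)|^2\le\Big(1+\frac kd\Big)^kh_k\Big(Q+\frac{k\Lambda^2}{d}J\Big).
\end{equation}
Moreover, with the sum taken over the balanced tables with $k_i=n_i$ for all $i$,
\begin{equation}\label{Z}
Z(B):=\E|\det B^\omega|^2=\prod_in_i!^{\,2}\ \sum_K\ \prod_{i,j}\frac{e_{k_{ij}}(B_{ij}B_{ij}^*)}{(n_i)_{k_{ij}}(n_j)_{k_{ij}}}.
\end{equation}
\end{lemma}

\begin{proof}
Put $X=B^\omega$. The exterior powers $\wedge^m$ are irreducible representations of the unitary group. By Schur orthogonality, the minors of order $m$ of $X_{ij}$ are therefore orthogonal random variables, each with mean square $e_m(B_{ij}B_{ij}^*)/\big(\binom{n_i}m\binom{n_j}m\big)$. Minors of different orders are orthogonal too, since the law of $X_{ij}$ is invariant under scalar phases.

Write $e_k(X)$ as the sum of its principal minors, and apply the Laplace expansion to each. We get a signed sum of distinct, hence orthogonal, products containing one minor from each block. The orders of these minors form a balanced table $K$ with $|K|=k$ and $k_i\le n_i$. A given $K$ occurs $c(K)^2\prod_i\binom{n_i}{k_i}$ times. Therefore
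\begin{equation}\label{exact}
\E|e_k(X)|^2=\sum_Kc(K)\prod_j\frac{(n_j)_{k_j}}{\prod_i(n_j)_{k_{ij}}}\ \prod_{i,j}\frac{k_{ij}!\,e_{k_{ij}}(B_{ij}B_{ij}^*)}{(n_i)_{k_{ij}}}.
\end{equation}
For $k=n$ this is \eqref{Z}. In \eqref{exact}, the first product is at most $1$. By Maclaurin's inequality, the second is at most $\prod Q_{ij}^{k_{ij}}$. Now \eqref{MM} gives the first bound.

The symmetric powers $\vee^m$ are also irreducible. In the orthonormal monomial basis, the entries of $\vee^mY$ are $\operatorname{per}Y[\beta,\delta]/\sqrt{\beta!\,\delta!}$, where the multi-indices $\beta,\delta$ prescribe how often rows and columns are repeated. Expanding the permanents in $h_k(X)=\tr\vee^kX$ by blocks gives
\[
h_k(X)=\sum\frac{\prod_i\gamma_i!}{\prod_{i,j}\sqrt{\beta_{ij}!\,\delta_{ij}!}}\ \prod_{i,j}\big(\vee^{k_{ij}}X_{ij}\big)_{\beta_{ij},\delta_{ij}} .
\]
Here $K$ is balanced with $|K|=k$, $|\beta_{ij}|=|\delta_{ij}|=k_{ij}$, and $\sum_j\beta_{ij}=\sum_j\delta_{ji}=\gamma_i$. For fixed $K$ and $\gamma$, the sum of $\prod\gamma_i!/\prod\beta_{ij}!$ over $\beta$ equals $c(K)$, since both count the ways to split $k_i$ labelled rows into groups of sizes $k_{ij}$, for all $i$. The same holds for $\delta$. So the squared coefficients belonging to $K$ add up to $c(K)^2\prod_i\binom{n_i+k_i-1}{k_i}$. Consequently, \eqref{exact} remains true with $h$ in place of $e$ and rising factorials in place of falling ones, without the restriction $k_i\le n_i$.

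The first product is now at most $(1+k/d)^k$. For $H=B_{ij}B_{ij}^*$ we have $\tr H^s\le\Lambda^{2s-2}\tr H$. Hence, for $m\le k$,
\[
m!\,h_m(H)=\sum_{\pi\in S_m}\ \prod_{\text{cycles }C\text{ of }\pi}\tr H^{|C|}
\le\prod_{s=0}^{m-1}(\tr H+s\Lambda^2)\le n_i^{(m)}\Big(Q_{ij}+\frac{k\Lambda^2}d\Big)^m .
\]
A second use of \eqref{MM} finishes the proof.
\end{proof}

The next theorem needs none of (H1)--(H3), and holds for all block sizes.

\begin{theorem}\label{excl}
For every $p$, $\Lambda>0$ and $\theta\in(0,1)$, there are $C,c>0$ with the following property. Let $P(z)$ be a partitioned matrix polynomial, and let $\phi\in\Pi$. Suppose that for $|z-z_0|\le2\eta$ and all $i,j$,
\[
\|P_{ij}(z)\|\le\Lambda,\qquad\|P_{i\phi(i)}(z)^{-1}\|\le\Lambda,\qquad\rho\big(M_F^\phi(P(z))\big)\le\theta .
\]
Write $P(z)^\omega=D(z)+R(z)$, where $D$ consists of the blocks in the positions $(i,\phi(i))$. Then, with probability at least $1-Ce^{-c\min_i n_i}$, the matrix $D(z)+\zeta R(z)$ is nonsingular for all $|z-z_0|\le\eta$ and $|\zeta|\le1$.
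\end{theorem}

\begin{proof}
Take $\phi=\id$, put $d=\min_i n_i$, and let
\[
Y(z)=\begin{bmatrix}0&-D(z)^{-1}\\R(z)&0\end{bmatrix},\qquad\text{so that}\qquad\det(I-\xi Y)=\det(I+\xi^2D^{-1}R).
\]
The matrix $Y$ has $2p$ block rows, and its blocks are independently rotated. Its matrix $Q$ from Lemma \ref{moments} has entries in $[0,\Lambda^2]$, and $\rho(Q)^2=\rho(M_F^{\id}(P(z)))\le\theta$. By compactness, there are $\varepsilon,\kappa\in(0,1)$, depending only on $p,\Lambda,\theta$, such that
\[
(1+\varepsilon)\,\rho(Q+\varepsilon\Lambda^2J)\le\kappa^3 .
\]
For a nonnegative matrix $S$ of order $2p$, we have $h_k(S)\le\binom{k+2p-1}k\rho(S)^k$. Thus \eqref{ekhk} gives
\[
\E|e_k(Y)|^2\le C_1\kappa^{2k}\quad(k\ge0),\qquad\E|h_k(Y)|^2\le C_1\kappa^{2k}\quad(0\le k\le m:=\lfloor\varepsilon d\rfloor).
\]
Since $\sum_{j+k=s}(-1)^je_jh_k=0$ for $s\ge1$, we have, for $|\xi|\le1$,
\[
\Big|\det(I-\xi Y)\sum_{k\le m}h_k(Y)\xi^k-1\Big|\le g(z):=\sum_{k\le m,\ j+k>m}|e_j(Y)\,h_k(Y)| .
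\]
By the Cauchy--Schwarz inequality, $\E g(z)\le C_1\sum_{s>m}(s+1)\kappa^s\le C_2e^{-cd}$.

If the conclusion fails at $z_1$, then $g(z_1)\ge1$. Since $g$ is subharmonic, its integral over $|z-z_0|\le2\eta$ is then at least $\pi\eta^2$. By Markov's inequality, this has probability at most $4C_2e^{-cd}$.
\end{proof}

\subsection{The logarithm of the determinant}

We use the following inequality of Dedieu and Shub \cite{DS}. Let $T$ be an invertible complex matrix of order $d$, let $U$ be Haar unitary, and let $W$ consist of the first $k$ columns of a Haar unitary matrix of order $d$. If the eigenvalues are ordered by decreasing modulus, then
\begin{equation}\label{DS}
\E\sum_{i\le k}\log|\lambda_i(UT)|^2\ge\E\log\det(W^*T^*TW).
\end{equation}

\begin{lemma}\label{logdet}
If $Z(B)>0$, then
\[
\E\,\big|\log|\det B^\omega|^2-\log Z(B)\big|\le2+2p^2\big(1+2\log(n+1)\big).
\]
\end{lemma}

\begin{proof}
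Put $c_n=1+2\log(n+1)$. As a function of one unitary factor $U$, of order $d\le n$, the determinant has the form $f(U)=\det(B_0+B_1UB_2)$. We first show that every such function satisfies
\begin{equation}\label{one}
\E\log|f|^2\ge\log\E|f|^2-c_n .
\end{equation}
The left side is upper semicontinuous in the data, by Fatou's lemma, and $\E|f|^2$ is continuous. So we may assume that $B_0$ is invertible, and then that $f(U)=\det(I+UT)$ with $T$ invertible. Schur orthogonality gives
\[
\E|f|^2=\sum_{k=0}^de_k(T^*T)\Big/\binom dk .
\]
Averaging over a scalar phase of $U$ gives $\E\log|f|^2=\E\sum_i\log^+|\lambda_i(UT)|^2$. This is nonnegative, and it is at least the right side of \eqref{DS} for every $k$.

We may take $T^*T=\diag(s_1,\dots,s_d)$. By the Cauchy--Binet formula,
\[
\det(W^*T^*TW)=\sum_{|I|=k}|\det W_I|^2\prod_{i\in I}s_i ,
\]
where $W_I$ consists of the rows in $I$. All $|\det W_I|$ have the same law. The concavity of the logarithm therefore bounds the right side of \eqref{DS} below by $\log e_k(T^*T)+\E\log|\det W_I|^2$.

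Write $W=\Gamma(\Gamma^*\Gamma)^{-1/2}$, with a standard complex Gaussian $d\times k$ matrix $\Gamma$. Then $\E\det\Gamma^*\Gamma=(d)_k$. Also, $|\det\Gamma_I|^2$ is distributed as a product of gamma variables of shapes $j=1,\dots,k$, whose logarithms have means at least $\log j-1/j$. Hence
\[
\E\log|\det W_I|^2\ge-\log\binom dk-1-\log d .
\]
Choosing the $k$ that gives the largest of the $d+1$ terms of $\E|f|^2$, we obtain \eqref{one}.

Now number the factors $U_1,\dots,U_m$, where $m=2p^2$, and let $f=\det B^\omega$. This is a nonzero real analytic function, so $\log|f|$ is integrable. Let $\E_s$ denote the average over $U_s$, and $\E_{<s}$ the average over $U_1,\dots,U_{s-1}$. Put $g_s=\E_{<s+1}\log|f|^2$ and $v_s=\E_s|f|^2$. Jensen's inequality gives
\[
\exp\big(g_{s-1}-\E_{<s}\log v_s\big)\le\E_{<s}\big(|f|^2/v_s\big).
\]
Averaging over $U_s$ and using \eqref{one}, we get $\E_se^{g_{s-1}}\le\exp(\E_{<s}\log v_s)\le e^{c_n+g_s}$. By iteration, $Z(B)\le e^{mc_n+g_m}$. Thus $y=\log(|f|^2/Z(B))$ satisfies $\E y\ge-mc_n$ and $\E y^+\le\E e^y=1$. So $\E|y|\le2+mc_n$.
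\end{proof}

\subsection{A variational problem}

For a block $b$ and $t\ge0$, define
\[
L_b(s):=\tau\log(1+e^sb^*b),\qquad\Phi_b(t):=\inf_{s\in\mathbb R}\big(L_b(s)-ts\big).
\]
Put $r=r(b)$. The function $\Phi_b$ is concave and upper semicontinuous. Directly from the definition, $\Phi_b(0)=0$, $\Phi_b(r)=\int\log x\,d\nu_b$, and $\Phi_b(t)=-\infty$ for $t>r$. If $b\ne0$, then $L_b'$ increases strictly from $0$ to $r$. So, for $0<t<r$, the infimum is attained at the unique $s=s(t)$ with $L_b'(s)=t$, and $\Phi_b'(t)=-s(t)$.

\begin{lemma}\label{Phi}
\begin{enumerate}[label=\rm(\roman*)]
\item Let $b\ne0$. As $t\downarrow0$,
\[
\frac{\Phi_b(t)+t\log t}t\to1+\log\int x\,d\nu_b,\qquad
\frac{\Phi_b(r-t)-\Phi_b(r)+t\log t}t\to1+\log\int\frac{d\nu_b}x .
\]
In the second relation $\Phi_b(r)$ is assumed finite, and the limit may be $+\infty$.
\item Let bounded blocks $B_N$ converge to $b$ in the sense of {\rm(H1)}, and let $k_N/N\to t$. Then $\limsup\frac1N\log e_{k_N}(B_NB_N^*)\le\Phi_b(t)$. If $0<t<r$, the sequence converges to $\Phi_b(t)$.
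\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $t=L_b'(s)$ we have
\[
te^{-s}=\int\frac{x\,d\nu_b}{1+e^sx},\qquad(r-t)e^s=\int\frac{d\nu_b}{e^{-s}+x}.
\]
Hence $\Phi_b'(t)+\log t\to\log\int x\,d\nu_b$ as $t\downarrow0$, and $-\Phi_b'(t)+\log(r-t)\to\log\int x^{-1}d\nu_b$ as $t\uparrow r$. A concave upper semicontinuous function is continuous at the endpoints of its interval, so both claims follow by integration.

(ii) Put $L_N(s)=\frac1N\log\det(I+e^sB_NB_N^*)=\frac1N\log\sum_ke_k(B_NB_N^*)e^{sk}$. Then $L_N\to L_b$ and $L_N'\to L_b'$, locally uniformly. Bounding one term by the whole sum gives the upper estimate.

If $0<t<r$, there are $s_N\to s(t)$ with $L_N'(s_N)=k_N/N$. At $s=s_N$, the normalized terms of the sum form the law of a sum of independent Bernoulli variables with mean $k_N$. When the mean of such a sum is an integer, it is a most likely value \cite{Dar}. So the term with $k=k_N$ is at least a fraction $1/(n+1)$ of the sum, which gives the lower estimate.
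\end{proof}

The subharmonicity in part (i) of the next lemma is due to Brown \cite{Bro}, and that in part (ii) is a case of Kiselman's minimum principle \cite{Kis}. We give the computation because we need the case of equality.

\begin{lemma}\label{subh}
Let a block $b(z)$ depend polynomially on $z$.
\begin{enumerate}[label=\rm(\roman*)]
\item If the block is square, then $\ell(b(z))$ is subharmonic or identically $-\infty$. It is harmonic where $b(z)$ is invertible.
\item If $0<t<r(b(z_0))$, then $\Phi_{b(z)}(t)$ is smooth and subharmonic near $z_0$. If it is harmonic there, then $b(z)=\beta(z)b(z_0)$ for a scalar polynomial $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L(z,s)=L_{b(z)}(s)$, $R_1=(1+e^sb^*b)^{-1}$ and $R_2=(1+e^sbb^*)^{-1}$. Then $\langle x,y\rangle=e^s\tau(R_1y^*R_2x)$ is an inner product. Differentiating, and using $R_1b^*=b^*R_2$ and $1-e^sbR_1b^*=R_2$, we find
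\[
L_{z\bar z}=\langle b',b'\rangle,\qquad L_{zs}=\langle b',b\rangle,\qquad L_{ss}=\langle b,b\rangle .
\]
These formulas hold for every holomorphic $b$.

(i) As $s\to\infty$, the subharmonic functions $L(z,s)-\alpha_is$ decrease to $\ell(b(z))$. Where $b(z)$ is invertible, the same argument applies to $\ell(b(z)^{-1})=-\ell(b(z))$.

(ii) By the implicit function theorem, $L_s(z,s)=t$ has a smooth solution $s(z)$ near $z_0$. Therefore
\[
\partial_z\partial_{\bar z}\Phi_{b(z)}(t)=L_{z\bar z}-\frac{|L_{zs}|^2}{L_{ss}}=\langle b',b'\rangle-\frac{|\langle b',b\rangle|^2}{\langle b,b\rangle}\ge0 .
\]
If this vanishes near $z_0$, then $b'(z)=c(z)b(z)$ for a scalar $c(z)$. Let $\beta(z)$ be the value at $b(z)$ of a bounded linear functional that equals $1$ at $b(z_0)$. Then $c=\beta'/\beta$, so $b/\beta$ is constant.
\end{proof}

We return to the partitioned $b(z)$ of (H1). Let $\mathcal E$ be the set of positions $(i,j)$ with $b_{ij}\not\equiv0$; it contains the diagonal. Put $r_{ij}=r(b_{ij}(z))$. Call $z$ \emph{regular} if $r_{ii}=\alpha_i$ for all $i$ and $r_{ij}>0$ on $\mathcal E$. The diagonal blocks are invertible for large $|z|$, so almost every $z$ is regular, by Lemma \ref{subh}(i).

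Let $\mathcal T$ be the polytope of nonnegative real tables $t=[t_{ij}]$ whose $i$th row and $i$th column both sum to $\alpha_i$. With $\chi(x)=x\log x$, define
\begin{equation}\label{G}
G(t,z):=\sum_{i,j}\Big(\Phi_{b_{ij}(z)}(t_{ij})+\chi(\alpha_i-t_{ij})+\chi(\alpha_j-t_{ij})\Big),\qquad u(z):=\max_{t\in\mathcal T}G(t,z).
\end{equation}
The maximum exists by upper semicontinuity. For $\phi\in\Pi$, let $t^\phi\in\mathcal T$ be the table with $t^\phi_{i\phi(i)}=\alpha_i$. Call $t\in\mathcal T$ \emph{interior} at $z$ if $0<t_{ij}<r_{ij}$ on $\mathcal E$ and $t_{ij}=0$ elsewhere.

For a cycle $C$ of the digraph in (H2), let $T_C$ be the matrix of the corresponding cyclic permutation. At a regular point, the table
\[
t^*=\diag(\alpha_i)+\delta\sum_C(T_C-I)
\]
is interior for small $\delta>0$. Hence $u(z)$ is finite, and every maximizer satisfies $t_{ij}\le r_{ij}$.

\begin{lemma}\label{limit}
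There is a constant $c_0$ such that $\frac1N\log Z(P^{(N)}(z))\to u(z)+c_0$ at every regular $z$.
\end{lemma}

\begin{proof}
By Stirling's formula, uniformly in $t=k/N\in[0,\alpha_i]$,
\[
\tfrac1N\log(n_i)_k=t(\log N-1)+\chi(\alpha_i)-\chi(\alpha_i-t)+o(1).
\]
In each term of \eqref{Z}, the multiples of $\log N-1$ cancel against those from $\prod_i n_i!^2$. The number of terms is polynomial in $N$. The upper bound now follows from Lemma \ref{Phi}(ii) and the compactness of $\mathcal T$.

For the lower bound, let $t$ be an interior rational table with denominator $m$. Keep only the term
\[
K=m\lfloor N/m\rfloor\,t+(N-m\lfloor N/m\rfloor)\diag(\alpha_i).
\]
By Lemma \ref{Phi}(ii), the lower limit is at least $G(t,z)+c_0$. By continuity, this holds for every interior $t$. Finally, the open segment from a maximizer to $t^*$ consists of interior tables. Along it, $G$ tends to $u(z)$, because each $\Phi_{b_{ij}(z)}$ is concave and $\chi$ is continuous.
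\end{proof}

The following lemma is the point at which permutations and diagonal dominance appear.

\begin{lemma}\label{dich}
Let $z$ be regular, and let $t$ maximize $G(\cdot,z)$. Then either $t$ is interior, or $t=t^\phi$ for some $\phi\in\Pi$. In the second case, all $q_-(b_{i\phi(i)}(z))$ are finite, and the matrix $M_F^\phi(b(z))$, formed with $q_-(b_{i\phi(i)})$ in place of $q(b_{i\phi(i)}^{-1})$, is irreducible with spectral radius at most $1$.
\end{lemma}

\begin{proof}
Call a position in $\mathcal E$ \emph{free} if $0<t_{ij}<r_{ij}$, and \emph{extreme} otherwise. Put $v=t^*-t$. Then $v_{ij}\ne0$ at every extreme position.

Move from $t$ to $t+\varepsilon v$. At a free position, the summand in \eqref{G} changes by $O(\varepsilon)$. At an extreme position, $\Phi$ increases by at least $|v_{ij}|\varepsilon\log\frac1\varepsilon-O(\varepsilon)$, by Lemma \ref{Phi}(i). The term $\chi(\alpha_i-t_{ij})$ changes by $-|v_{ij}|\varepsilon\log\frac1\varepsilon+O(\varepsilon)$ if $t_{ij}=\alpha_i$, and by $O(\varepsilon)$ otherwise. The term with $\alpha_j$ behaves in the same way. Hence
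\[
G(t+\varepsilon v,z)-G(t,z)\ge\frac12\Big(\sum_i\Sigma_i+\sum_j\Sigma'_j\Big)\varepsilon\log\frac1\varepsilon-O(\varepsilon),
\]
where
\[
\Sigma_i=\sum_{j:\,(i,j)\text{ extreme}}|v_{ij}|\big(1-2\cdot\mathbf 1_{t_{ij}=\alpha_i}\big),\qquad
\Sigma'_j=\sum_{i:\,(i,j)\text{ extreme}}|v_{ij}|\big(1-2\cdot\mathbf 1_{t_{ij}=\alpha_j}\big).
\]
There are two possibilities for row $i$.
\begin{itemize}
\item The row is \emph{concentrated}, that is, one entry equals $\alpha_i$. Then all its positions in $\mathcal E$ are extreme. Moreover $\Sigma_i=0$, because the row sums of $v$ vanish.
\item The row is not concentrated. Then $\Sigma_i\ge0$, with equality only if all its positions in $\mathcal E$ are free.
\end{itemize}
The same holds for columns. By maximality, all $\Sigma_i$ and $\Sigma_j'$ vanish. So every row and every column either is concentrated, with no free position, or has only free positions. By (H2), the bipartite graph of rows and columns with edge set $\mathcal E$ is connected. Therefore, either all positions are free, or all rows and columns are concentrated. In the latter case $t=t^\phi$ with $\phi\in\Pi$.

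Suppose that $t=t^\phi$, and renumber the columns so that $\phi=\id$. Regard the off-diagonal positions of $\mathcal E$ as arcs. They form a weakly connected digraph, on which $v$ is a positive circulation. Hence this digraph is strongly connected.

Let $w$ be any positive circulation on these arcs, and put $w_i=\sum_{j\ne i}w_{ij}=\sum_{j\ne i}w_{ji}$. Consider the table with off-diagonal entries $\varepsilon w_{ij}$ and diagonal entries $\alpha_i-\varepsilon w_i$. By Lemma \ref{Phi}(i), the summands at an arc $(i,j)$ and at $(i,i)$ change, respectively, by
\[
\varepsilon w_{ij}\Big(\log\frac{q(b_{ij})}{\alpha_j\,\varepsilon w_{ij}}-1+o(1)\Big)
\qquad\text{and}\qquad
\varepsilon w_i\big(\log(\varepsilon w_i)+1+\kappa_i(\varepsilon)\big),
\]
where $\kappa_i(\varepsilon)\to\log(\alpha_iq_-(b_{ii}))\in(-\infty,\infty]$. Since $w$ is a circulation, the terms $\pm1$, $\log\varepsilon$ and $\log\alpha_i$ cancel in the sum. With $M=M_F^{\id}(b(z))$, maximality gives
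\[
\sum_{\text{arcs}}w_{ij}\log\frac{w_iM_{ij}}{w_{ij}}\le0 .
\]
In particular, all entries of $M$ are finite. Now take $w_{ij}=y_iM_{ij}x_j$, where $x$ and $y$ are right and left Perron vectors of $M$. Then $w_iM_{ij}/w_{ij}=\rho(M)x_i/x_j$, and the sum equals $\log\rho(M)\sum w_{ij}$. Thus $\rho(M)\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

In view of Section 6, we use only the following facts about $P^{(N)}$ and $b$, besides (H1)--(H3). The blocks are polynomials of bounded degree, and the diagonal blocks are monic. The zeros of $\det P^{(N)}(z)^\omega$ lie in a disk independent of $N$ and $\omega$. Finally, every cycle $C$ of the digraph in (H2) satisfies
\begin{equation}\label{deg}
\sum_{(i,j)\in C}\deg b_{ij}<\sum_{i\in C}\deg b_{ii}.
\end{equation}
All of these are evident for $zI-A^{(N)}$ and $z1-a$. By \eqref{gauge}, we may identify the eigenvalues of $X_N$ with the zeros of $\det P^{(N)}(z)^\omega$.

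\medskip\noindent\textbf{Step 1: the limiting measure.}
The functions $\frac1N\log Z(P^{(N)}(z))$ are subharmonic, since $Z$ is the squared norm of a holomorphic vector function. They are locally uniformly bounded above. Such a sequence either tends to $-\infty$ locally uniformly, or has a subsequence that converges in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Hor}. Applying this to every subsequence and using Lemma \ref{limit}, we see that they converge to $u+c_0$ in $L^1_{\rm loc}$.

By Lemma \ref{logdet} and Fubini's theorem, $\frac1N\log|\det P^{(N)}(z)^\omega|^2$ has the same limit in $L^1_{\rm loc}$, in probability. Taking Laplacians gives the convergence in (ii), with $\mu=\frac1{4\pi}\Delta u$.

\medskip\noindent\textbf{Step 2: points outside $\K_F(a)$.}
Let $z_0\in\Psi_F^\phi(a)$. By Lemma \ref{subh}(i) and (H3), the inverses of the blocks $P^{(N)}_{i\phi(i)}(z_0)$ are bounded for large $N$. Then (H1) gives $M_F^\phi(P^{(N)}(z_0))\to M_F^\phi(b(z_0))$. The $P^{(N)}$ are locally Lipschitz in $z$, uniformly in $N$. Hence Theorem \ref{excl} applies on a fixed disk about $z_0$, with fixed $\Lambda$ and $\theta$, for all large $N$.

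A compact set disjoint from $\K_F(a)$ is covered by finitely many of the resulting disks. This proves (i) and the inclusion $\supp\mu\subseteq\K_F(a)$. Covering the curve in (iii) in the same way, we find that, with the stated probability, $\det(D(z)+\zeta R(z))$ has no zero on it for $0\le\zeta\le1$. The number of enclosed zeros is then the same for $\zeta=0$ and $\zeta=1$, which is (iii).

\medskip\noindent\textbf{Step 3: a disk without mass has no interior maximizer.}
Let $\DD$ be an open disk with $\mu(\DD)=0$. We must show that $\DD\cap\K_F(a)=\emptyset$. By Weyl's lemma, $u$ agrees almost everywhere on $\DD$ with a harmonic function $\tilde u$. Let $\DD'$ be the set of regular points of $\DD$ at which $u=\tilde u$; it has full measure. Fix $z_0\in\DD'$ and a maximizer $t^0$ at $z_0$.

Suppose that $t^0$ is interior. By Lemma \ref{subh}(ii), $G(t^0,z)$ is smooth and subharmonic near $z_0$. It is at most $\tilde u$, with equality at $z_0$. By the maximum principle, it equals $\tilde u$ near $z_0$. Hence all its summands are harmonic, and $b_{ij}(z)=\beta_{ij}(z)b_{ij}(z_0)$ on $\mathcal E$, with scalar polynomials $\beta_{ij}$. It follows that, near $z_0$,
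\[
G(t,z)=G(t,z_0)+\sum_{(i,j)\in\mathcal E}t_{ij}\log|\beta_{ij}(z)|^2 .
\]
For $z\in\DD'$ near $z_0$, the table $t^0$ maximizes both $G(\cdot,z)$ and $G(\cdot,z_0)$. Differentiating in the direction $T_C-I$, we find that the rational function
\begin{equation}\label{ratio}
\prod_{(i,j)\in C}\beta_{ij}\Big/\prod_{i\in C}\beta_{ii}
\end{equation}
has constant nonzero modulus near $z_0$. It is therefore a nonzero constant, contrary to \eqref{deg}.

\medskip\noindent\textbf{Step 4: weak dominance on the whole disk.}
By Lemma \ref{dich}, $t^0=t^\phi$ for some $\phi\in\Pi$. Up to an additive constant, $G(t^\phi,z)=\sum_i\ell(b_{i\phi(i)}(z))$, which is subharmonic. It is at most $\tilde u$ almost everywhere on $\DD$, hence everywhere, and it equals $\tilde u$ at $z_0$. So it equals $\tilde u$ on $\DD$.

Consequently, each $\ell(b_{i\phi(i)}(z))$ is harmonic on $\DD$, and $t^\phi$ is a maximizer at every point of $\DD'$. By Lemma \ref{dich}, each $q_-(b_{i\phi(i)}(z))$ is finite on $\DD'$. Now (H3) bounds the singular values of $P^{(N)}_{i\phi(i)}(z)$ away from zero, for every $z\in\DD$ and large $N$. By (H1) and the faithfulness of $\tau$, the blocks $b_{i\phi(i)}(z)$ are invertible throughout $\DD$. Thus $M(z)=M_F^\phi(b(z))$ is continuous on $\DD$, and Lemma \ref{dich} gives $\rho(M(z))\le1$ there.

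\medskip\noindent\textbf{Step 5: the dominance is strict.}
Suppose that $\rho(M(z_1))=1$ for some $z_1\in\DD$. Choose an index $o$ in an irreducible component of $M(z_1)$ with spectral radius $1$. Consider the digraph of those entries of $M$ that are not identically zero. It is strongly connected, by Lemma \ref{dich}.

For a walk $\gamma$ in this digraph, let $w_\gamma(z)$ be the product of the entries of $M(z)$ along $\gamma$. Let $g(z)$ be the sum of $w_\gamma(z)$ over all first-return walks from $o$ to $o$. For $0<\xi\le1$,
\[
\sum_{k\ge0}\xi^k(M(z)^k)_{oo}=\sum_{m\ge0}\Big(\sum_{\gamma\text{ first-return}}\xi^{|\gamma|}w_\gamma(z)\Big)^m .
\]
The left side is finite for $\xi<1$ and $z\in\DD$. It is infinite for $\xi=1$ and $z=z_1$. Hence $g\le1$ on $\DD$, and $g(z_1)=1$.

Up to a positive constant, $w_\gamma(z)$ is the squared norm of
\[
v_\gamma(z)=\bigotimes_{(i,j)\in\gamma}\big(b_{i\phi(i)}(z)^{-1}\otimes b_{i\phi(j)}(z)\big),
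\]
a holomorphic function with values in a tensor power of $L^2(\tau)$. By Parseval's identity, the mean of $\|v_\gamma\|^2$ over a small circle about $z_1$ is larger than its value at $z_1$, unless $v_\gamma$ is constant. The mean of $g$ is at most $g(z_1)$. So $v_\gamma$ is a nonzero constant for every first-return walk, and hence for every closed walk through $o$.

Every position of $\mathcal E$ occurs in one of these tensors. Therefore each $b_{ij}(z)$ is a fixed block times a scalar polynomial $\beta_{ij}(z)$. Every cycle can be inserted into a closed walk through $o$, so all cycle products of $M(z)$ are constant. Decomposing $\phi^{-1}\psi$ into cycles, we conclude that $\prod_i|\beta_{i\psi(i)}/\beta_{i\phi(i)}|$ is a nonzero constant for every permutation $\psi$ whose positions lie in $\mathcal E$. Compare $\psi=\id$ with the cyclic permutation along a cycle $C$. We find again that \eqref{ratio} is a nonzero constant, contrary to \eqref{deg}.

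\medskip
Thus $\DD\subseteq\Psi_F^\phi(a)$, and $\supp\mu=\K_F(a)$. This set is compact, so it is covered by finitely many disks of radius $\varepsilon$ with centres in it. By (ii), each of them contains an eigenvalue with probability tending to $1$. Together with (i), this gives the convergence in the Hausdorff distance. \qed

\section{Comparisons with known inclusion-exclusion sets}

For every partitioned matrix, $\K_F(A)\subseteq\K(A)$. Indeed, $q(B)\le\|B\|^2$ for every block, and $\sum_jM_{ij}x_j<x_i$ implies $\sum_jM_{ij}^2x_j^2<x_i^2$ for nonnegative $M$ and positive $x$.

Suppose next that all blocks have order one. Then $\K(A)$ is the set of Levinger and Varga. Let $\Xi(A)$ be the CKV inclusion-exclusion set of \cite{CMP}. It contains $\sigma(A)$, and lies in the Ger\v sgorin and Dashnic--Zusmanovich inclusion-exclusion sets $\Omega(A)$ and $\Theta(A)$. Since $\Xi$ is the same for all members of $\mathcal F(A)$, Corollary \ref{worst} gives
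\[
\K_F(A)\subseteq\K(A)\subseteq\Xi(A)\subseteq\Theta(A)\cap\Omega(A).
\]
More is true. Define $\Xi_2(A)$ like $\Xi(A)$, but with every $|z-a_{ii}|$ and every $|a_{ij}|$ replaced by its square. Then
\[
\K_F(A)\subseteq\Xi_2(A).
\]
To see this, put $B=[\,|z\delta_{ij}-a_{ij}|^2\,]$. If $z\notin\Xi_2(A)$, then $0\notin\Xi(B)$, so all $B^\omega$ are nonsingular. Since $M^\phi(B)=M_F^\phi(zI-A)$, Theorem \ref{blockCH} shows that $z\notin\K_F(A)$. The same argument applies to any nonsingularity criterion that involves only moduli. Applied to squared moduli, each such criterion localizes the limiting spectrum in Corollary \ref{tensor}.

\begin{example}
Let
\[
A=\begin{bmatrix}0&1&1\\1&1&0\\1&0&-1\end{bmatrix}.
\]
The determinant of $(zI-A)^\omega$ has three terms with arbitrary phases. Their moduli are $|z^3-z|$, $|z+1|$ and $|z-1|$. Hence $z\in\K(A)$ exactly when these numbers are the sides of a possibly degenerate triangle. By the argument above, $z\in\K_F(A)$ exactly when their squares satisfy the triangle inequalities, that is, when the triangle has no obtuse angle.

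So the eigenvalues of a random member of $\mathcal F(A\otimes I_N)$ fill the set where this triangle is not obtuse. That set has holes around $1$ and $-1$. The eigenvalues $\pm\sqrt3$ of $A$ itself lie outside it: $\K_F(A)$ describes typical members of the family, not all of them.
\end{example}

For a splitting of the index set into two parts $S$ and $\overline S$, as in \cite{CMP}, we have $\K_F(A)=W\setminus\Psi$, where
\begin{align*}
W&=\big\{z:\ q\big((zI-A_{11})^{-1}\big)\,q\big((zI-A_{22})^{-1}\big)\,q(A_{12})\,q(A_{21})\ge1\big\}\cup\sigma(A_{11})\cup\sigma(A_{22}),\\
\Psi&=\big\{z:\ q(zI-A_{11})\,q(zI-A_{22})\,q(A_{12}^{-1})\,q(A_{21}^{-1})<1\big\}.
\end{align*}
The exclusion region $\Psi$ is present only if $|S|=|\overline S|$ and both off-diagonal blocks are invertible.

\section{Remarks on plotting $\K_F(A)$}

Although \eqref{sets} involves up to $p!$ permutations, only one needs to be tested at each point. Let $B=zI-A$ and $z\in\Psi_F^\phi(A)$. Every cycle product of $M_F^\phi(B)$ is less than $1$, and $q(B_{i\phi(i)}^{-1})\ge1/q(B_{i\phi(i)})$. Therefore
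\[
\prod_iq(B_{i\psi(i)})<\prod_iq(B_{i\phi(i)})\qquad\text{for every permutation }\psi\ne\phi .
\]
In particular, the regions $\Psi_F^\phi(A)$ are pairwise disjoint. Membership of a point $z$ is decided as follows.
\begin{enumerate}[itemsep=1pt]
\item Find a permutation $\phi$ that maximizes $\prod_iq(B_{i\phi(i)})$. This is an assignment problem.
\item If some $B_{i\phi(i)}$ is not square or is singular, then $z\in\K_F(A)$.
\item Otherwise, $z\notin\K_F(A)$ exactly when all leading principal minors of $I-M_F^\phi(B)$ are positive.
\end{enumerate}
Apart from the block norms and $p$ block inversions, this takes $O(p^3)$ arithmetic operations. With spectral norms, the same steps decide membership in $\K(A)$.

\section{Polynomial case}

Let $P(z)=[P_{ij}(z)]$ be a partitioned matrix polynomial. In $P(z)^\omega$, all coefficients of a block are rotated by the same pair of unitary matrices. Define $\K(P)$, $\Psi_F^\phi(P)$ and $\K_F(P)$ as in Section 2, with $P(z)$ in place of $zI-A$. By Theorem \ref{blockCH}, $\K(P)$ is exactly the set of $z\in\C$ at which $\det P(z)^\omega=0$ for some $\omega$. Theorem \ref{excl} was already stated for arbitrary $P$.

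For the main theorem we need a condition on the degrees. Fix $m_{ij}\in\{-\infty,0,1,2,\dots\}$, with $m_{ii}\ge0$, such that
\begin{equation}\label{m}
\sum_im_{i\psi(i)}<\sum_im_{ii}\qquad\text{for every permutation }\psi\ne\id .
\end{equation}
We say that $P$ is \emph{of type} $[m_{ij}]$ if $\deg P_{ij}\le m_{ij}$ for all $i,j$, and each $P_{ii}$ is monic of degree $m_{ii}$. Every monic matrix polynomial of positive degree is of such a type.

\begin{theorem}\label{poly}
Let $P^{(N)}$, with $p\ge2$ and $n_i=\alpha_iN$, and its limit $b$ be of one fixed type satisfying \eqref{m}. Assume {\rm(H1)--(H3)}. Then all conclusions of Theorem \ref{main} hold for the eigenvalues of $P^{(N)}(z)^\omega$, with $\K_F(b)$ and $\Psi_F^\phi(b)$ in place of $\K_F(a)$ and $\Psi_F^\phi(a)$. In part {\rm(iii)}, the number of enclosed eigenvalues equals the number of enclosed zeros of $\prod_i\det P^{(N)}_{i\phi(i)}(z)$.
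\end{theorem}

\begin{proof}
We check the facts listed at the beginning of Section 3.4. The degrees are bounded and the diagonal blocks are monic by assumption. Inequality \eqref{deg} follows from \eqref{m}, applied to cyclic permutations.

For the same reason, every cycle product of $M^{\id}(P^{(N)}(z))$ is $O(|z|^{-1})$ as $z\to\infty$, uniformly in $N$. The lower coefficients of the characteristic polynomial of this matrix are polynomials in the cycle products, without constant term. So its spectral radius tends to zero uniformly. By Theorem \ref{blockCH}, all eigenvalues lie in a fixed disk. Steps 1--5 now apply as written.
\end{proof}

\begin{example}
Consider the pencil
\[
P(z)=\begin{bmatrix}zI-A&T\\I&I\end{bmatrix},
\]
for which $m_{11}=1$ and all other $m_{ij}=0$. By a Schur complement, the eigenvalues of $P(z)^\omega$ are distributed as those of $A+UTV$, with independent Haar unitary $U,V$. Suppose that $A$ and $T$ have limits $a$ and $x\ne0$ for which (H1) and (H3) hold. Then the spectrum converges to
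\[
\big\{z:\ q\big((z-a)^{-1}\big)\,q(x)\ge1\ \text{ and }\ q(z-a)\,q(x^{-1})\ge1\big\},
\]
where $q$ of a nonexistent inverse is $\infty$. With strict inequalities, these are the conditions found in \cite{BZ,HZ}. For $A=0$ we recover the annulus
\[
q(x^{-1})^{-1/2}\le|z|\le q(x)^{1/2}
\]
of the single ring theorem. Its outer circle bounds the Ger\v sgorin-type inclusion region, and its inner disk is the exclusion region of the transposition.
\end{example}

\section{Conclusions}

In this paper, we considered the family of partitioned matrices with given diagonal blocks and given singular values of the off-diagonal blocks. One inclusion-exclusion construction describes its eigenvalues in two ways. With spectral norms, it gives the exact union of the spectra, for all block sizes. With squared normalized Frobenius norms, it gives the exact limit of the spectrum of a random member, under the convergence, irreducibility and no-outlier assumptions (H1)--(H3).

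Under these assumptions, the list of exclusion regions is complete: the limiting spectrum has no holes other than those produced by dominance along a permutation. The same holds for matrix polynomials whose monic diagonal blocks satisfy the degree condition \eqref{m}.

Our proofs use complex unitary rotations and a fixed number of growing blocks. They do not cover real orthogonal rotations, or a growing number of blocks of bounded size.

\begin{thebibliography}{99}\small

\bibitem{AK} J. Alt, T. Kr\"uger, Spectrum occupies pseudospectrum for random matrices with diagonal deformation and variance profile, arXiv:2404.17573.

\bibitem{BG} F. Benaych-Georges, Exponential bounds for the support convergence in the single ring theorem, J. Funct. Anal. 268 (2015), 3492--3507.

\bibitem{BZ} H. Bercovici, P. Zhong, The Brown measure of a sum of two free random variables, one of which is R-diagonal, arXiv:2209.12379.

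\bibitem{BCG} C. Bordenave, D. Chafa\"\i, D. Garc\'\i a-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, Probab. Theory Related Fields 182 (2022), 1163--1181.

\bibitem{Bou} P. Bousseyroux, R-transforms for non-Hermitian block random matrices: a spherical integral approach, arXiv:2609.31730.

\bibitem{Bro} L. G. Brown, Lidskii's theorem in the type II case, in: Geometric Methods in Operator Algebras, Pitman Res. Notes Math. 123, 1986, 1--35.

\bibitem{CH} P. Camion, A. J. Hoffman, On the nonsingularity of complex matrices, Pacific J. Math. 17 (1966), 211--214.

\bibitem{CKMYZ} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan, P. Zhong, Brown measures and spectral convergence for arbitrary GUE polynomials, arXiv:2611.12785.

\bibitem{CKV} Lj. Cvetkovi\'c, V. Kosti\'c, R. S. Varga, A new Ger\v sgorin-type eigenvalue inclusion set, Electron. Trans. Numer. Anal. 18 (2004), 73--80.

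\bibitem{CMP} Lj. Cvetkovi\'c, C. Michailidou, I. Prodanovi\'c, Improved inclusion-exclusion eigenvalue localization sets for matrices and matrix polynomials, arXiv:2609.06538.

\bibitem{Dar} J. N. Darroch, On the distribution of the number of successes in independent trials, Ann. Math. Statist. 35 (1964), 1317--1321.

\bibitem{DS} J.-P. Dedieu, M. Shub, On random and mean exponents for unitarily invariant probability measures on $\mathrm{GL}_n(\C)$, Ast\'erisque 287 (2003), 1--18.

\bibitem{FV} D. G. Feingold, R. S. Varga, Block diagonally dominant matrices and generalizations of the Gerschgorin circle theorem, Pacific J. Math. 12 (1962), 1241--1250.

\bibitem{FPT} M. Forsberg, M. Passare, A. Tsikh, Laurent determinants and arrangements of hyperplane amoebas, Adv. Math. 151 (2000), 45--70.

\bibitem{FK} Y. V. Fyodorov, B. A. Khoruzhenko, On absolute moments of characteristic polynomials of a certain class of complex random matrices, Comm. Math. Phys. 273 (2007), 561--599.

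\bibitem{GKZ} A. Guionnet, M. Krishnapur, O. Zeitouni, The single ring theorem, Ann. of Math. 174 (2011), 1189--1217.

\bibitem{GZ} A. Guionnet, O. Zeitouni, Support convergence in the single ring theorem, Probab. Theory Related Fields 154 (2012), 661--675.

\bibitem{HL} U. Haagerup, F. Larsen, Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras, J. Funct. Anal. 176 (2000), 331--367.

\bibitem{HS} Y. Han, Z. Song, A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices, arXiv:2611.25547.

\bibitem{HZ} C.-W. Ho, P. Zhong, Deformed single ring theorems, arXiv:2210.11147.

\bibitem{Hor} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, 2nd ed., Springer, 1990.

\bibitem{Kis} C. O. Kiselman, The partial Legendre transformation for plurisubharmonic functions, Invent. Math. 49 (1978), 137--148.

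\bibitem{LV} B. W. Levinger, R. S. Varga, Minimal Gerschgorin sets II, Pacific J. Math. 17 (1966), 199--210.

\bibitem{Mel} A. Melman, Gershgorin disk fragments, Math. Mag. 83 (2010), 123--129.

\bibitem{Sch} H. Schneider, Regions of exclusion for the latent roots of a matrix, Proc. Amer. Math. Soc. 5 (1954), 320--322.

\bibitem{V70} R. S. Varga, Minimal Gerschgorin sets for partitioned matrices, SIAM J. Numer. Anal. 7 (1970), 493--507.

\bibitem{Von} P. O. Vontobel, The Bethe permanent of a nonnegative matrix, IEEE Trans. Inform. Theory 59 (2013), 1866--1901.

\end{thebibliography}

\end{document}
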